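\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\AC}{\mathbf{AC}}
\newcommand{\TC}{\mathbf{TC}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\sot}{\langle\mathsf{s}\rangle}
\newcommand{\eot}{\langle/\mathsf{s}\rangle}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\KL}{KL}

\title{The Gain of Forgetful Slow Thinking\\in Bounded-Depth Models}
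\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow thinking model is forgetful if it erases its earlier thoughts whenever it starts a new one.
Yang, Xu, Xiong and E argue informally that such models can be simulated by bounded-depth circuits and cannot represent hidden Markov models.
We study both claims for models whose next-token distributions are computed by non-uniform bounded-depth polynomial-size circuits, with thoughts of $O(\log T)$ tokens on texts of length $T$.
If the decision to start a thought may depend on the latest thought, then forgetful models generate every hidden Markov model exactly, using only blank thoughts.
If it may not, then they do not (assuming $\TC^0\neq\NC^1$ when threshold gates are allowed).
In both cases the gain in cross entropy is small.
For every $a$, a deeper bounded-depth model without thoughts comes within $(\log T)^{-a}$ per token of a given forgetful model, on every text.
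For circuits without threshold gates, we show unconditionally that this is tight: the largest gain of forgetful thinking over depth-$d$ fast thinking is $(\log T)^{-\Theta(d)}$.
For the same circuits, the gain on binary texts jumps to its maximum, $\log 2-o(1)$, if thoughts may have $\omega(\log T)$ tokens, or if a new thought may read the previous one, or if all thoughts are kept, even when each is a single bit.
\end{abstract}

\section{Introduction}

Slow thinking lets a language model insert hidden thoughts into the text that it reads or writes.
Yang, Xu, Xiong and E \cite{yang2026} formalize it as a distribution over latent sequences, from which the text is obtained by deleting the thoughts.
Their representation hierarchy orders the resulting families by expressivity, with hidden Markov models (HMMs) as the benchmark.
Assuming $\TC^0\neq\NC^1$, they prove that some HMM cannot be approximated by Transformers without thoughts, or with thoughts that are specified by logarithmically many bits in total \cite[Theorems 2.1 and 2.4]{yang2026}.

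One level of this hierarchy rests on an informal argument.
Deployed reasoning models discard the thoughts of earlier turns, a property that \cite{yang2026} calls forgetfulness.
It is argued in \cite[Section 5.6.1]{yang2026} that forgetful models can probably be simulated by threshold circuits, and hence cannot approximate HMMs.
This is the basis of the second stage of their road-map, according to which thinking at arbitrary positions is effective only if the thoughts are also kept.
The argument works when the positions of the thoughts are visible, as in a conversation, because the likelihood then factorizes over the turns.
When the positions are hidden, the likelihood is a sum over exponentially many placements, and the following problem remains.

\begin{problem}[informal]
Let a forgetful model think wherever it chooses.
Which distributions can it represent, and how much cross entropy can it save compared with a model that does not think?
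\end{problem}

We study this problem for non-uniform bounded-depth polynomial-size circuits, on texts of length $T$.
Thoughts have $O(\log T)$ tokens unless stated otherwise, which includes the constant length bound of \cite{yang2026}.
The results are as follows.
\begin{enumerate}
\item Forgetful models, in the sense of \cite[Definition 5.1]{yang2026}, generate every HMM exactly, and their thoughts can all be blank (Theorem \ref{thm:blank}).
The hidden state is stored in the position of the latest thought.
So for this definition, the exact simulation by threshold circuits is impossible unless $\TC^0=\NC^1$.

\item The same paper also uses a stronger condition, which implies that the timing of a thought does not depend on the earlier thoughts.
For that condition we prove its claim about HMMs, assuming $\TC^0\neq\NC^1$ (Theorem \ref{thm:blind}).

\item The simulation does hold approximately (Theorem \ref{thm:upper}, the main result).
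For every forgetful model and every $a$, there is a model without thoughts, whose depth is larger by a constant factor plus $O(a)$, that loses at most $(\log T)^{-a}$ per token on \emph{every} text.
The earlier simulations \cite{li2024,yang2026} enumerate polynomially many latent sequences.
Here there may be a thought before every token.

\item Without threshold gates, this rate is optimal up to the constant in $O(a)$ (Theorem \ref{thm:tight}), and the assumptions cannot be relaxed (Theorem \ref{thm:jump}).
Thoughts of any length $\omega(\log T)$ lower the loss on some binary source from $\log 2-o(1)$ to $o(1)$.
So does erasing the old thought after the new one is written instead of before, and so does keeping all thoughts when each is a single bit.
These results are unconditional.
\end{enumerate}
Thus the recommendation of \cite{yang2026} to keep thoughts is justified, though the benchmark of HMMs does not detect the reason.

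\subsection{Motivating Example}

\begin{example}
A ball lies under one of five cups, and the cups are permuted once every second.
An observer may at any moment wipe a notepad and write a new note, but may not copy from the old note.
The observer can see a clock, the record of all permutations, and the time of the latest wipe.
Recomputing the position of the ball from the record is assumed to be too slow.
Nevertheless, the observer can track the ball forever.
Divide time into periods of five seconds, and wipe the notepad in the $i$-th second of a period if the ball was under cup $i$ when that period began.
The time of the latest wipe and the last few permutations determine both the present cup and the time of the next wipe.
Nothing is ever written on the notepad.

This channel is narrow.
Within $L$ seconds there are only $L$ moments at which a wipe can occur, and nothing else survives a wipe.
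This will allow a shallow circuit to sum over all wiping schedules within a window of polylogarithmic length.
\end{example}

\subsection{Overview}

Section \ref{sec:models} defines the models.
Section \ref{sec:approx} studies their approximation ability, and Section \ref{sec:gain} their gain in cross entropy.
Section \ref{sec:related} discusses related work and the sources of our techniques, and Section \ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Models with Limited Memory}
\label{sec:models}

This section specifies the parametrization and the two meanings of forgetfulness.
The vocabulary $\Sigma$ is a fixed finite set, and $\Omega=\Sigma\cup\{\sot,\eot\}$.
Logarithms are natural, and asymptotic statements refer to $T\to\infty$.

\subsection{Parametrization}

Circuits are non-uniform, read tokens in one-hot form, and consist of NOT gates and unbounded fan-in AND and OR gates.
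Threshold gates are allowed only where we say so.

\begin{definition}[Readout]
A map from $\Omega^n$ to the distributions over $\Omega$ is a \emph{readout of complexity $d$} if it takes at most $T^d$ values, and the preimage of each value is decided by a circuit of depth at most $d$ and size at most $T^d$.
The values are arbitrary real probability vectors.
\end{definition}

A Transformer of constant depth, polynomial width and constant precision is a readout of constant complexity \cite[Theorem 3.1]{li2024}.
With threshold gates, the same holds at logarithmic precision \cite{merrill2023,chiang2025}.
So the limitations proved below apply to the Transformers of \cite{yang2026}.

As in \cite[Section 5.1]{yang2026}, a latent sequence has the form $y^{(1)}x_1\dots y^{(T)}x_T$.
Here $x_t\in\Sigma$, and each $y^{(t)}$ is either absent or a \emph{thought} $\sot y\eot$ with $y\in\Sigma^{\leq c}$, said to be at position $t$.
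The thought $\sot\eot$ is \emph{blank}.
The projection $\proj$ deletes all thoughts.

\begin{definition}[Memory]
The \emph{$r$-context} of a latent prefix is obtained by deleting all its thoughts except the last $r$, where an unfinished thought is counted.
A \emph{model with memory $r$ and complexity $d$} has one readout of complexity $d$ for each context length, and draws each latent token from the readout of the current $r$-context.
Tokens that would violate the format have probability zero.
The model is \emph{forgetful} if $r=1$, \emph{persistent} if $r=\infty$, and \emph{plain} if it never starts a thought.
\end{definition}

We write $P$ for the latent distribution of a model and $\proj\#P$ for its distribution over texts in $\Sigma^T$.

\subsection{Two Meanings of Forgetfulness}

In a forgetful model, everything that follows a token $\sot$ depends on the past only through the visible text.
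This is exactly \cite[Definition 5.1]{yang2026}.
It leaves the token $\sot$ itself free to depend on the latest thought.

\begin{definition}[Blind timing]
A forgetful model is \emph{blind} if the probability of starting a thought at position $t$ is a function of $x_{<t}$ alone.
\end{definition}

Equation (5.5) of \cite{yang2026} is presented there as a consequence of the definition, and is used to define the family $\mathcal{P}_{\text{forget}}$.
It says that the model is forgetful and blind.
The two notions agree when the positions of the thoughts are determined by the text.
In general they do not, and we treat both.

\subsection{Losses}

Given a target distribution $P_*$ over $\Sigma^T$, the loss per token of a model is
\[
\loss(P)=-\frac1T\,\E_{X\sim P_*}\log(\proj\#P)(X).
\]
This is the exact marginal likelihood.
By Jensen's inequality, replacing it with an unbiased Monte-Carlo estimate cannot decrease the loss, so lower bounds on $\loss$ hold for every latent sampler.

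The hierarchy of \cite[Section 2.3]{yang2026} uses a semi-divergence $D$ instead.
We need only its zero set.
Namely, $D(P_*,\proj\#P)=0$ if and only if, after every prefix of positive probability, the two next-token distributions have the same support and agree within a factor $e^{\pm0.01}$.

\section{Approximation Ability}
\label{sec:approx}

This section shows that whether forgetful models contain the HMMs depends on their control over timing.

A $K$-state HMM has hidden states $Z_0,Z_1,\dots\in\{1,\dots,K\}$ and tokens $X_1,X_2,\dots$, where $(X_t,Z_t)$ is drawn from a fixed distribution that depends only on $Z_{t-1}$.
This includes the state-emitting form used in \cite{yang2026}.

\begin{example}[Cups source]
\label{ex:cups}
Let $K\geq5$ and let $\Gamma$ generate the alternating group $A_K$.
The state is the cup that hides a ball, and $Z_0=1$.
With probability $1/2$, the source emits a uniform $g\in\Gamma$ and applies it to the state.
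Otherwise it emits the state and leaves it unchanged.
For $K=5$ and $\Gamma=\{(12)(34),(135)\}$, this is the HMM that witnesses Theorems 2.1 and 2.4 of \cite{yang2026}.
\end{example}

\subsection{Blank Thoughts}

\begin{theorem}
\label{thm:blank}
For every $K$-state HMM $P_*$, there is a forgetful model $P$ with $\proj\#P=P_*$ such that
\begin{enumerate}
\item all thoughts are blank, and every $2K-1$ consecutive positions contain a thought;
\item each readout is a table lookup on the last $2K+1$ tokens of the context and the length of the context modulo $K$.
\end{enumerate}
In particular, $P$ has complexity $2$ once $T$ exceeds a threshold depending only on $K$ and $|\Sigma|$.
For a cups source, $D(P_*,\proj\#P)$ remains zero when the finite logits of the table are rounded to a sufficiently large constant precision.
\end{theorem}

The construction is the one of the motivating example: place a thought at position $jK+Z_{jK}$ for each $j\geq0$.
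It requires a clock of period $K$, which in a Transformer would be supplied by the position encoding.

\subsection{Blind or Frequent Thoughts}

The next theorem shows that both the control over timing and a spacing of order $K$ are necessary.

\begin{theorem}
\label{thm:blind}
Fix $d$ and a cups source $P_*$ with $K\geq5$ cups.
There is no family of forgetful models, one for each large $T$, with complexity $d$ and $c\leq d\log T$, such that $\proj\#P$ has the same support as $P_*$ on $\Sigma^T$ and either
\begin{enumerate}
\item the models are blind, or
\item almost surely, every $K-1$ consecutive positions contain a thought.
\end{enumerate}
If $\TC^0\neq\NC^1$, the same holds when the readouts may use threshold gates.
\end{theorem}

\begin{remark}
A Transformer configuration in \cite{yang2026} contains finitely many networks, and $D=0$ forces equal supports.
So, assuming $\TC^0\neq\NC^1$, case 1 gives $\inf D>0$ over the blind forgetful Transformers of each configuration.
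This proves the claim of \cite[Figure 5.3]{yang2026} for the blind family, while Theorem \ref{thm:blank} shows that it fails for bounded-depth models that only satisfy their Definition 5.1.
\end{remark}

\section{The Gain in Cross Entropy}
\label{sec:gain}

The semi-divergence is sensitive to rare texts.
This section measures forgetful thinking by the training loss, on arbitrary data.

\subsection{Simulation by Fast Thinking}

\begin{theorem}
\label{thm:upper}
There is a constant $C$, depending only on $\Sigma$, with the following property.
Let $d,a\geq1$ be integers and let $T$ be sufficiently large.
For every forgetful model $P$ with complexity $d$ and $c\leq d\log T$, there is a plain model $P_0$ of complexity $C(d+a)$ such that
\begin{equation}
\label{eq:upper}
\forall x\in\Sigma^T,\qquad -\log P_0(x)\leq-\log(\proj\#P)(x)+\frac{T}{(\log T)^a}.
\end{equation}
The same holds if both $P$ and $P_0$ may use threshold gates.
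\end{theorem}

In particular, $\loss(P_0)\leq\loss(P)+(\log T)^{-a}$ for every target distribution.

The proof has three steps.
First, the latest thought has only polynomially many possible values, so the posterior over it can be reset after every $L=(\log T)^{a+2}$ tokens, at a cost of $O(\log T)$ each time.
Second, forgetfulness turns the likelihood of such a block into a sum over paths in a graph with about $L$ vertices, one for each position where a thought may start.
Third, this sum is approximated in constant depth.
The third step needs care, because the relative error must be about $1/L$, and one addition at that accuracy already takes depth growing with $a$.
We leave all sums unevaluated, as short lists of powers of two, thin the lists at random, and add only once at the end.

\subsection{Separation, Part I}

The rate in Theorem \ref{thm:upper} cannot be improved, apart from the constant $C$.

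\begin{theorem}
\label{thm:tight}
Let $|\Sigma|=4$.
For every $d$ there is a constant $C_d$ such that, for all large $T$, some two-state HMM $P_*$ (depending on $d$ and $T$) has the following properties.
It equals $\proj\#P$ for a forgetful model $P$ of complexity $2$ with blank thoughts, and every plain model $P_0$ of complexity $d$ without threshold gates satisfies
\[
\loss(P_0)-\loss(P)\geq\frac{1}{C_d(\log T)^d}.
\]
\end{theorem}

\begin{corollary}
\label{cor:gain}
Let $|\Sigma|=4$, fix $d_0\geq2$, and exclude threshold gates.
Let $\mathrm{Gain}(d,T)$ be the supremum of $\inf_{P_0}\loss(P_0)-\loss(P)$ over all targets and all forgetful models $P$ with complexity $d_0$, $c\leq d_0\log T$ and finite loss, where $P_0$ ranges over the plain models of complexity $d$.
With $C$ as in Theorem \ref{thm:upper}, for every $d\geq2C(d_0+1)$ and all large $T$,
\[
(\log T)^{-d-1}\leq\mathrm{Gain}(d,T)\leq(\log T)^{-d/(2C)}.
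\]
\end{corollary}

The upper bound is Theorem \ref{thm:upper} with $a=\lfloor d/C\rfloor-d_0$, and the lower bound is Theorem \ref{thm:tight}.

\subsection{Separation, Part II}

Finally, we test the assumptions of Theorem \ref{thm:upper}.
On binary texts, the uniform distribution has loss $\log2$, so no gain can exceed $\log 2$.

\begin{theorem}
\label{thm:jump}
Let $\Sigma=\{0,1\}$ and exclude threshold gates.
Consider any one of the following classes:
\begin{enumerate}
\item forgetful models, with any prescribed thought length $c=\omega(\log T)$;
\item models with memory $2$ and $c\leq\log T$;
\item persistent models with $c=1$.
\end{enumerate}
There are targets $P_*$ over $\Sigma^T$ on which some model of this class, of absolute constant complexity, has loss $o(1)$.
On the same targets, for every fixed $d$, all plain models of complexity $d$ and all forgetful models with complexity $d$ and $c\leq d\log T$ have loss at least $\log2-o(1)$.
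\end{theorem}

In these examples the thoughts are functions of the preceding text, so the loss $o(1)$ is attained without latent sampling.
In case 2, the older thought is used only while the newer one is being written.
That model also has polynomially many memory states, so Theorem \ref{thm:upper} is not a consequence of small memory alone.

\subsection{Summary}

Table \ref{tab:gain} collects the results of this section.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Memory & Thought length & Largest gain per token & Source\\
\midrule
forgetful & $O(\log T)$ & $(\log T)^{-\Theta(d)}$ & Corollary \ref{cor:gain}\\
forgetful & $\omega(\log T)$ & $\log2-o(1)$ & Theorem \ref{thm:jump}, case 1\\
two thoughts & $\log T$ & $\log2-o(1)$ & Theorem \ref{thm:jump}, case 2\\
persistent & $1$ & $\log2-o(1)$ & Theorem \ref{thm:jump}, case 3\\
\bottomrule
\end{tabular}
\caption{The gain of slow thinking models of fixed complexity over plain models of large complexity $d$, without threshold gates.
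The first row uses four tokens and the others use two.}
\label{tab:gain}
\end{table}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Slow thinking and circuits:}
The closest work is \cite{yang2026}, which introduced forgetful latents and the cups source.
Li et al.\ \cite{li2024} remove $O(\log T)$ thought tokens in total by enumeration, and \cite[Theorem 2.4]{yang2026} does the same for latent sequences specified by $O(\log T)$ bits.
These simulations are exact.
Theorem \ref{thm:upper} permits $O(\log T)$ thought tokens before each text token, and its error term is necessary by Theorem \ref{thm:tight}.

\medskip
\noindent\textbf{Limited memory:}
Sharan et al.\ \cite{sharan2018} show that a source with $K$ hidden states is predicted from a window of length $L$ with average error $(\log K)/L$.
Our reset step is a pointwise form of their argument.
Their predictor is a table of size exponential in $L$, whereas ours must be a polynomial-size circuit for a model whose readouts see the entire text.
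Gaitonde et al.\ \cite{gaitonde2026} show that logarithmic working memory lets a short-context model sample a hierarchical language, and Zhang \cite{zhang2026} compares chain of thought with looped Transformers by their memory budgets.
Methods that pass a short state from one segment of reasoning to the next \cite{aghajohari2025,yan2025} resemble our models with memory two.

\medskip
\noindent\textbf{Blank tokens and timing:}
Pause and filler tokens have been studied as extra room for parallel computation \cite{goyal2024,pfau2024,london2025}.
In Theorem \ref{thm:blank} it is their position that matters.
Carrying information by timing is a classical idea \cite{lampson1973,anantharam1996}.

\medskip
\noindent\textbf{Techniques:}
The recursion over blocks in Appendix \ref{app:upper} follows Nepomnja\v{s}\v{c}i\u{\i} \cite{nepomnjascii1970}.
The thinning rule is threshold sampling \cite{fearnhead2003,duffield2005}, and hashing by a small modulus comes from \cite{fks1984}.
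The random self-reductions are Kilian's \cite{kilian1988}.
The source for cases 1 and 2 of Theorem \ref{thm:jump} is a Nisan--Wigderson generator \cite{nisan1994} built on the lower bound of \cite{bip1998}.
The source for case 3 uses sparse linear maps to obtain bounded independence, as in \cite{mst2006,dvv2016}.

\section{Conclusion}
\label{sec:conclusion}

A bounded-depth forgetful model that controls its timing can store a finite state forever, which is enough to generate every HMM.
Yet with thoughts of logarithmic length, it saves less than any inverse power of $\log T$ per token over sufficiently deep fast thinking.
Without threshold gates, allowing each thought to read its predecessor raises the saving to the largest possible value.

Several questions remain open.
We have not determined the constant in $(\log T)^{-\Theta(d)}$, or the optimal spacing between $K$ and $2K-1$.
The model of Theorem \ref{thm:tight} is not blind, and the largest gain of blind models may be smaller.
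Theorems \ref{thm:tight} and \ref{thm:jump} do not cover threshold gates.
Finally, the plain model of Theorem \ref{thm:upper} is non-uniform, and we make no claim that training finds it.

\begin{thebibliography}{99}
\small
\bibitem{aghajohari2025} M. Aghajohari et al. The Markovian thinker. arXiv:2510.06557, 2025.
\bibitem{ajtai1983} M. Ajtai. $\Sigma^1_1$-formulae on finite structures. \emph{Annals of Pure and Applied Logic}, 24(1), 1983.
\bibitem{ajtai1984} M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. In \emph{STOC}, 1984.
\bibitem{anantharam1996} V. Anantharam and S. Verd\'u. Bits through queues. \emph{IEEE Transactions on Information Theory}, 42(1), 1996.
\bibitem{barrington1989} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{Journal of Computer and System Sciences}, 38(1), 1989.
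\bibitem{bip1998} P. Beame, R. Impagliazzo and T. Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity}, 7(4), 1998.
\bibitem{boppana1997} R. B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters}, 63(5), 1997.
\bibitem{braverman2010} M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. \emph{Journal of the ACM}, 57(5), 2010.
\bibitem{chiang2025} D. Chiang. Transformers in uniform $TC^0$. arXiv:2409.13629.
\bibitem{dvv2016} A. Degwekar, V. Vaikuntanathan and P. N. Vasudevan. Fine-grained cryptography. In \emph{CRYPTO}, 2016.
\bibitem{duffield2005} N. Duffield, C. Lund and M. Thorup. Learn more, sample less: control of volume and variance in network measurement. \emph{IEEE Transactions on Information Theory}, 51(5), 2005.
\bibitem{fearnhead2003} P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. \emph{Journal of the Royal Statistical Society B}, 65(4), 2003.
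\bibitem{fks1984} M. L. Fredman, J. Koml\'os and E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{Journal of the ACM}, 31(3), 1984.
\bibitem{gaitonde2026} J. Gaitonde, F. Koehler, E. Mossel, J. Shin and A. Sly. A hierarchical language model with predictable scaling laws and provable benefits of reasoning. arXiv:2605.13687, 2026.
\bibitem{goyal2024} S. Goyal et al. Think before you speak: training language models with pause tokens. In \emph{ICLR}, 2024.
\bibitem{kilian1988} J. Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.
\bibitem{lampson1973} B. W. Lampson. A note on the confinement problem. \emph{Communications of the ACM}, 16(10), 1973.
\bibitem{li2024} Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. In \emph{ICLR}, 2024.
\bibitem{london2025} C. London and V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. In \emph{NeurIPS}, 2025.
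\bibitem{merrill2023} W. Merrill and A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. \emph{Transactions of the ACL}, 11, 2023.
\bibitem{mst2006} E. Mossel, A. Shpilka and L. Trevisan. On $\varepsilon$-biased generators in $NC^0$. \emph{Random Structures and Algorithms}, 29(1), 2006.
\bibitem{nair1982} M. Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly}, 89(2), 1982.
\bibitem{nepomnjascii1970} V. A. Nepomnja\v{s}\v{c}i\u{\i}. Rudimentary predicates and Turing calculations. \emph{Soviet Mathematics Doklady}, 11, 1970.
\bibitem{nisan1994} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2), 1994.
\bibitem{pfau2024} J. Pfau, W. Merrill and S. R. Bowman. Let's think dot by dot: hidden computation in transformer language models. In \emph{COLM}, 2024.
\bibitem{sharan2018} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. In \emph{STOC}, 2018.
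\bibitem{yan2025} Y. Yan et al. InftyThink: breaking the length limits of long-context reasoning in large language models. arXiv:2503.06692, 2025.
\bibitem{yang2026} H. Yang, Z.-Q. J. Xu, F. Xiong and W. E. A first-principles theory of slow thinking and active perception. arXiv:2607.08196, 2026.
\bibitem{zhang2026} H. Zhang. Chain-of-thought and compressed looped transformers: a memory-budget separation. arXiv:2605.30757, 2026.
\end{thebibliography}

\appendix

\section{Background on Circuit Complexity}

We use the following published results.
The circuits in Facts \ref{fact:approx}--\ref{fact:bip} have no threshold gates.

\begin{fact}[\cite{ajtai1983,ajtai1984}]
\label{fact:approx}
Fix $\epsilon>0$.
For every $\theta\in[0,1]$, there are constant-depth polynomial-size circuits that accept each string whose fraction of ones is at least $\theta+\epsilon$, and reject each string whose fraction is at most $\theta-\epsilon$.
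\end{fact}

\begin{fact}[\cite{boppana1997}]
\label{fact:influence}
A circuit of depth $d$ and size $S$ has total influence $O_d((\log S)^{d-1})$.
Since total influence is at least $\ell$ times the squared correlation with the parity of all $\ell$ inputs, such a circuit agrees with parity on at most $2/3$ of the inputs once $\ell\geq C_d(\log S)^{d-1}$.
\end{fact}

\begin{fact}[\cite{braverman2010}]
\label{fact:braverman}
For every $d$ there is $C_d$ such that no circuit of depth $d$ and size $S$ distinguishes a $(\log(S/\epsilon))^{C_d}$-wise independent distribution on bits from the uniform one with advantage more than $\epsilon$.
\end{fact}

\begin{fact}[\cite{bip1998}]
\label{fact:bip}
Fix $d$, and let $k=k(n)\to\infty$ with $k\leq\log n$.
Given $k$ permutations of an $n$-element set, deciding whether their composition fixes a designated element requires depth-$d$ circuits of size $n^{\omega(1)}$.
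(This is distance-$k$ connectivity in layered graphs whose layers are permutations.)
\end{fact}

\begin{fact}[\cite{barrington1989}]
\label{fact:barrington}
For fixed $K\geq5$, computing $\rho_n\cdots\rho_1(1)$ from $\rho_1,\dots,\rho_n\in A_K$ is $\NC^1$-hard under constant-depth reductions.
Hence it is not in $\AC^0$, and it is not in $\TC^0$ unless $\TC^0=\NC^1$.
\end{fact}

We also use two elementary observations.
Any yes-or-no question about the value of a readout of complexity $d$ is decided in depth $d+1$ and size $T^{2d+1}$, by an OR over the values.
A function in $\NC^1$ on $(\log T)^k$ bits has circuits of depth $O(k)$ and size $T^{O(1)}$: cut its circuit into $O(k)$ slabs of depth $\lfloor\log_2\log T\rfloor$, and write each slab in disjunctive normal form (DNF).

\section{Proofs on Approximation Ability}

\subsection{Blank Thoughts}

\begin{proof}[Proof of Theorem \ref{thm:blank}]
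Run the HMM, and for each $j\geq0$ insert a blank thought at position
\[
s_j=jK+Z_{jK}\in\{jK+1,\dots,jK+K\}.
\]
Let $P$ be the law of the resulting latent sequence.
Clearly $\proj\#P=P_*$.
Also $s_0\leq K$ and $s_{j+1}-s_j\leq2K-1$, which gives property 1.

It remains to compute the next-token distributions of $P$.
The token $\sot$ is always followed by $\eot$.
Consider any other latent prefix of positive probability, with text $x_{<t}$ and with thoughts at the positions $lK+i_l$ for $l=0,\dots,j$.
This prefix is the event
\[
\{Z_{lK}=i_l\text{ for }l\leq j\}\cap\{X_{<t}=x_{<t}\}\cap\{s_{j+1}\geq t\}.
\]
The next latent token is $\sot$ if $s_{j+1}=t$, and $X_t$ otherwise.
Given $Z_{jK}=i_j$, the tokens and states after time $jK$ are independent of the earlier ones, and their law does not depend on $j$.
Hence the law of the next token is a fixed function of $i_j$ and the string $x_{jK+1}\dots x_{t-1}$.

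Since $t\leq s_{j+1}\leq(j+2)K$, this string has at most $2K-1$ tokens.
Together with the two delimiters of the latest thought, it lies within the last $2K+1$ tokens of the $1$-context.
The length of the context modulo $K$ locates the start of the string, and then the delimiters give $i_j$.
Before the first thought we have $t\leq K$, so the entire context lies in the window.
On windows that never occur, use any distribution that respects the format.
This proves property 2, and each preimage of a readout is a DNF of constant size.

For a cups source, $Z_t$ is a function of $x_{\leq t}$.
So each text has at most one latent sequence of positive probability, and each decision to start a thought is deterministic.
The remaining table entries are the next-token probabilities of $P_*$.
Rounding the finite logits, with the logit $-\infty$ kept for impossible tokens, preserves the supports and the deterministic decisions.
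At a sufficiently large constant precision it changes each probability by a factor within $e^{\pm0.01}$, so $D$ remains zero.
\end{proof}

\subsection{Blind or Frequent Thoughts}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Suppose that such models exist.
Let $x\in\Gamma^{T-1}$, and let $F(x)$ be the cup of the ball after the permutations in $x$.
For a cup $v$, equality of supports gives
\begin{equation}
\label{eq:support}
(\proj\#P)(xv)>0\iff v=F(x).
\end{equation}

Call a position $s\in\{1,\dots,T\}$ \emph{live} if, with positive probability, the model produces the text $x_{<s}$ and then starts a thought.
Let $E(s,v)$ mean that from the context $x_{<s}\sot$, with positive probability, the model finishes the thought and produces the rest of $xv$ with no further thought.
Declare $s=0$ live, and let $E(0,v)$ mean that the latent sequence $xv$, with no thought, has positive probability.
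By forgetfulness, $(\proj\#P)(xv)>0$ if and only if $E(s,v)$ holds for some live $s$.
Each $E(s,v)$ is an OR, over polynomially many contents of the thought, of an AND of conditions on readouts.
So it is computable from $x$ in constant depth and polynomial size.

In case 1, the prefix $x_{<s}$ has positive probability, so $s\geq1$ is live exactly when the readout at the thought-free context $x_{<s}$ gives positive probability to $\sot$.
Hence $F$ is computable in constant depth and polynomial size.

In case 2, for each of the last $K-1$ positions $s$, let $g_s$ be the least cup $v$ satisfying $E(s,v)$, or $1$ if there is none.
Take a latent sequence of positive probability with text $xF(x)$.
Its last thought is at one of these positions, say $s$.
This $s$ is live and satisfies $E(s,F(x))$, and by \eqref{eq:support} it satisfies $E(s,v)$ for no other cup.
So $F(x)$ is among the $K-1$ values $g_s$.

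In both cases, we obtain a constant-depth polynomial-size circuit that outputs a cup different from $F(x)$.
Since $A_K$ has no nontrivial cyclic quotient, there is an $\ell$ such that each element of $A_K$ is a product of exactly $\ell$ elements of $\Gamma$.
Taking $T=n\ell+1$, we get a circuit that reads $\pi_1,\dots,\pi_n\in A_K$ and outputs a cup $e\neq\pi(1)$, where $\pi=\pi_n\cdots\pi_1$.

Now let $\rho_1,\dots,\rho_n\in A_K$ be arbitrary, with product $\rho=\rho_n\cdots\rho_1$.
Draw $\tau_0$ uniformly from the stabilizer of $1$ and $\tau_1,\dots,\tau_n$ uniformly from $A_K$, all independently, and run the circuit on $\pi_i=\tau_i\rho_i\tau_{i-1}^{-1}$.
The $\pi_i$ are jointly uniform and independent of $\tau_0$, and
\[
\tau_n^{-1}(e)=\rho\,\tau_0^{-1}\pi^{-1}(e),\qquad\pi^{-1}(e)\neq1.
\]
The stabilizer is transitive on the other cups, so $\tau_n^{-1}(e)$ is uniform among the cups different from $\rho(1)$.
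After $O(n)$ independent repetitions, all of these cups have been named, except with probability less than $|A_K|^{-n}$.
Fix a choice of the randomness that works for all inputs, and output the cup that is never named.
This computes $\rho(1)$ in constant depth and polynomial size, using threshold gates only if the readouts do.
It contradicts Fact \ref{fact:barrington}.
\end{proof}

\section{Proof of the Simulation Theorem}
\label{app:upper}

Throughout this appendix, $b=\lceil\sqrt{\log T}\,\rceil$ and $\beta=\lceil3\log_2T\rceil$.

\subsection{Sums of Products}

A \emph{positive network} has inputs that are multiples of $2^{-\beta}$ in $[0,1]$, followed by layers of gates, with one output gate.
Each gate is a (possibly empty) sum of products, and each product has between $1$ and $b$ factors from the previous layer.
The size of the network is the total number of inputs, gates and products.

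\begin{lemma}
\label{lem:network}
Fix integers $h,M,a'\geq1$, let $\delta=(\log T)^{-a'}$, and let $T$ be large.
For every positive network with $h$ layers and size at most $T^M$, there is a circuit of depth $O(h+a')$ and size $T^{O(M)}$, without threshold gates, that reads the inputs in binary and approximates the output within a factor $e^{\pm\delta}$.
Its answers range over $(\log T)^{O(h+a')}$ numbers.
All implied constants are absolute.
\end{lemma}

\begin{proof}
Set
\[
\eta=\frac{\delta}{4hb^h},\qquad n_0=\lceil\eta^{-2}(\log T)^2\rceil,\qquad N=n_0^3,\qquad E_i=\lceil(\log T)^{i+2}\rceil.
\]
These numbers, with $\eta$ replaced by $1/\eta$ and $i\leq h$, are all at most $(\log T)^{O(h+a')}$.
A value in layer $i$ is represented by a \emph{list} of $N$ slots.
Each slot holds either $0$ or a power $2^e$ with $|e|\leq E_i$, and the list stands for the sum of its slots.
The inputs, in layer $0$, are represented exactly by their binary expansions.
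We first construct a random circuit.

\emph{Expanding a gate.}
Consider a gate in layer $i$.
Substitute the lists of layer $i-1$ and multiply out.
This gives terms $w_1,\dots,w_J$ with $J\leq T^MN^b\leq T^{M+1}$.
Each term is $0$ or a power of two, and is determined by at most $b$ slots.
These slots contain $O(b\log E_h)=o(\log T)$ bits, so any Boolean function of one term has a DNF of size $T^{o(1)}$.
Let $W=\sum_jw_j$.

\emph{Thinning.}
Draw independent uniform numbers $U_j\in[0,1]$, afresh for each gate, and hard-wire them.
For each integer $e$ with $|e|\leq E_i$, define
\[
w_j^{(e)}=\begin{cases}
w_j&\text{if }w_j\geq2^e,\\
2^e&\text{if }U_j2^e<w_j<2^e,\\
0&\text{otherwise.}
\end{cases}
\]
Call a pair $(e,p)$ with $1\leq p\leq N$ \emph{good} if the indices $j$ with $w_j^{(e)}\neq0$ are distinct modulo $p$.
The circuit selects the lexicographically least good pair and places each nonzero $w_j^{(e)}$ in slot $j\bmod p$.
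If no pair is good, it outputs the zero list.
Goodness is an AND over pairs of indices, so this whole step has absolute constant depth and size $T^{O(M)}$.

\emph{Accuracy of one gate.}
Condition on the lists of the previous layer.
If $W=0$, the result is exact.
Otherwise let $e_*$ be the largest integer with $2^{e_*}\leq W/n_0$.
We have $|e_*|\leq bE_{i-1}+O(M\log T)\leq E_i$.
The sum $W^{(e)}=\sum_jw_j^{(e)}$ has mean $W$, and its random summands are independent and lie in $[0,2^e]$.
For $e\leq e_*$, Bernstein's inequality gives
\[
\prob\big[|W^{(e)}-W|>\eta W\big]\leq2\exp\Big(-\frac{\eta^2W}{3\cdot2^e}\Big)\leq2e^{-(\log T)^2/3}.
\]
Suppose that none of these deviations occurs.
Every nonzero $w_j^{(e_*)}$ is at least $2^{e_*}>W/(2n_0)$, so there are at most $4n_0$ of them.
The product of the pairwise differences of their indices is at most $J^{8n_0^2}$, which is less than $2^N$ because $n_0>8\log_2J$.
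Since $\operatorname{lcm}(1,\dots,N)\geq2^N$ for $N\geq7$ \cite{nair1982}, some $p\leq N$ divides none of the differences.
Thus $(e_*,p)$ is good, the selected pair has $e\leq e_*$, and the new list equals $W$ within a factor $e^{\pm2\eta}$.

\emph{Accuracy of the network.}
By a union bound over the gates and the values of $e$, on each fixed input all gates are accurate with probability at least $0.9$.
All numbers are nonnegative.
So if the lists of layer $i$ equal the true values within a factor $e^{\pm\epsilon_i}$, we may take $\epsilon_0=0$ and $\epsilon_i=b\epsilon_{i-1}+2\eta$.
Hence $\epsilon_h\leq2\eta hb^h=\delta/2$.

Now add up the output list, and truncate the sum to its leading $\lceil\log_2(8/\delta)\rceil$ binary digits.
Truncation costs a further factor of at most $e^{\delta/2}$, and leaves $(\log T)^{O(h+a')}$ possible answers.
This is an $\NC^1$ computation on $(\log T)^{O(h+a')}$ bits, so it takes depth $O(h+a')$ and size $T^{O(1)}$.

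\emph{Removing the randomness.}
The network has at most $(\beta+1)T^M$ input bits.
Take $T^{O(M)}$ independent copies of the random circuit.
By Hoeffding's inequality and a union bound, their randomness can be fixed so that on every input at least $3/4$ of the copies are accurate.
For each possible answer $g$, apply Fact \ref{fact:approx}, with $\theta=1/2$ and $\epsilon=1/4$, to the bits that indicate which copies answer at most $g$.
Output the least accepted $g$.
Every $g$ below the accurate interval is rejected, and the largest possible answer inside that interval is accepted.
So the output is accurate.
\end{proof}

\subsection{From Thoughts to Paths}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Implied constants in this proof depend only on $\Sigma$.
Once the position and content of the latest thought are hard-wired, each readout of $P$ is a readout of the text alone, with a fixed set of tokens allowed by the format.

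\emph{Step 0: rounding.}
Replace each value $p$ of these readouts by a probability vector $\tilde p$ as follows.
Give each allowed token $v$ the mass $2^{-\beta}(\lfloor(2^\beta-|\Omega|)p(v)\rfloor+1)$, and give the remainder to one allowed token.
Then $\tilde p$ consists of multiples of $2^{-\beta}$, is positive on the allowed tokens, and satisfies $\tilde p\geq(1-|\Omega|T^{-3})p$.
A latent sequence has at most $(c+3)T$ tokens.
So the text distribution $\tilde P$ of the rounded model satisfies $\tilde P\geq\frac12\proj\#P$.

\emph{Step 1: resetting the posterior.}
Let $L=\lceil(\log T)^{a+2}\rceil$ and cut the text into blocks of length $L$, the last of which may be shorter.
Consider the block that follows position $\tau$.
Let $\mathcal S_\tau$ be the set of possibilities for the latest thought after $x_{\leq\tau}$: either there is none, or it has some position $s\leq\tau$ and some content in $\Sigma^{\leq c}$.
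Then $|\mathcal S_\tau|\leq T^{O(d)}$.
For a text $x$ of length $t\in[\tau,\tau+L]$, define
\[
F_\tau(x)=\sum_{\sigma\in\mathcal S_\tau}\tilde P(x_{\tau+1}\dots x_t\mid x_{\leq\tau},\sigma),
\]
where the summand is the probability that the rounded model continues with this text when started from the indicated context.
We have $F_\tau>0$, $F_\tau(x_{\leq\tau})=|\mathcal S_\tau|$, and $\sum_{v\in\Sigma}F_\tau(xv)=F_\tau(x)$.
So $P_1(v|x)=F_\tau(xv)/F_\tau(x)$ defines next-token distributions within the block.

Their product over the block is $F_\tau(x)/|\mathcal S_\tau|$, with $x$ ending at the end of the block.
The conditional probability of the block under $\tilde P$ is a convex combination of the summands of $F_\tau(x)$, so it is at most $F_\tau(x)$.
Multiplying over all blocks,
\begin{equation}
\label{eq:reset}
-\log P_1(x)\leq-\log\tilde P(x)+O(d\log T)\,\lceil T/L\rceil\qquad(x\in\Sigma^T).
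\end{equation}

\emph{Step 2: a sum over paths.}
Fix $t\in(\tau,\tau+L]$.
Define a matrix $G$ indexed by $\{\tau,\dots,t+1\}$, whose entries are functions of $x\in\Sigma^t$.
\begin{itemize}
\item For $\tau<s<s'\leq t$, let $G(s,s')$ be the probability that, from the context $x_{<s}\sot$, the model finishes the thought, writes $x_s\dots x_{s'-1}$ with no further thought, and then writes $\sot$.
\item For $\tau<s'\leq t$, let $G(\tau,s')$ be the sum over $\sigma\in\mathcal S_\tau$ of the probability that, from $(x_{\leq\tau},\sigma)$, the model writes $x_{\tau+1}\dots x_{s'-1}$ with no thought, and then writes $\sot$.
\item For $s'=t+1$, use the same two definitions without the final $\sot$.
\item Let $G(t+1,t+1)=1$, and let all other entries be $0$.
\end{itemize}
Group the latent continuations by the positions $s_1<\dots<s_m$ of their thoughts in the block.
Each $\sot$ erases the previous thought, so the total weight of such a group is
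\[
G(\tau,s_1)\,G(s_1,s_2)\cdots G(s_m,t+1).
\]
Hence $F_\tau(x)=G^n(\tau,t+1)$ for every $n\geq L+1$.

\emph{Step 3: a positive network.}
Each entry of $G$ is a sum, over contents or over $\sigma$, of at most $T^{O(d)}$ products.
Each product has at most $L+c+2\leq2L$ factors, which are rounded readout probabilities.
Since $b^{2a+5}\geq2L$, these products take $2a+5$ layers of a positive network, and the sums take one more.
An entry of the $b$-th power of a matrix of order at most $L+2$ is a sum of at most $(L+2)^{b-1}=T^{o(1)}$ products of $b$ entries.
So another $2a+5$ layers compute $G^n$ for $n=b^{2a+5}$.

Thus $F_\tau(x)$ is the output of a positive network with $4a+11$ layers and size $T^{O(d)}$.
The binary digits of its inputs are computed from $x$ in depth $d+1$.
This is the only place where the circuits of $P$, and any threshold gates in them, are used.
Lemma \ref{lem:network} with $\delta=(\log T)^{-a-1}$ gives an approximation $\hat F_\tau$ within a factor $e^{\pm\delta}$, in depth $O(d+a)$ and size $T^{O(d)}$.

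Define
\[
P_0(v|x)=\frac{\hat F_\tau(xv)}{\sum_{v'\in\Sigma}\hat F_\tau(xv')}\geq e^{-2\delta}P_1(v|x).
\]
This distribution is determined by $|\Sigma|$ answers of the lemma, which have polylogarithmically many joint values.
So it is a readout of complexity $O(d+a)$.
By \eqref{eq:reset}, the excess of $-\log P_0(x)$ over $-\log(\proj\#P)(x)$ is at most
\[
2\delta T+O(d\log T)\lceil T/L\rceil+\log2,
\]
which is less than $T/(\log T)^a$ for large $T$.
\end{proof}

\section{Proof of the Separation Theorems}

\subsection{Part I}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $\ell=\lceil C'_d(\log T)^d\rceil$, where $C'_d$ is a large constant, and let $\eta=1/\ell$.
The hidden state is a bit, initially $0$.
With probability $1-\eta$, the source emits a uniform bit and adds it to the state modulo $2$.
With probability $\eta$, it emits one of two further tokens, which reveals the state.
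Theorem \ref{thm:blank} provides the forgetful model $P$, and its threshold on $T$ does not depend on $\eta$.

Let $P_0$ be a plain model of complexity $d$ and let $t>\ell$.
Let $g(x_{<t})$ be the state whose revealing token has the larger probability under $P_0(\cdot|x_{<t})$, with ties broken in favor of $0$.
This function has depth $d+1$ and size $T^{2d+1}$.
With probability $(1-\eta)^\ell\geq1/4$, the last $\ell$ tokens of $X_{<t}$ are all bits.
Conditioned on this event and on the earlier tokens, these bits are uniform, and the state is their parity plus a constant.
By Fact \ref{fact:influence}, $g$ is then wrong with probability at least $1/3$.

When $g$ is wrong, $P_0$ gives the correct revealing token at most half of the mass that it gives to the two revealing tokens.
Splitting the divergence according to whether the next token is revealing, we get
\[
\KL\big(P_*(\cdot|x_{<t})\,\big\|\,P_0(\cdot|x_{<t})\big)\geq\eta\log2.
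\]
By the chain rule, for large $T$,
\[
\loss(P_0)-\loss(P)=\frac1T\KL(P_*\|P_0)\geq\frac{T-\ell}{T}\cdot\frac{\log2}{12\ell}\geq\frac1{20\ell}.\qedhere
\]
\end{proof}

\subsection{Part II}

Call a family of distributions over $\{0,1\}^T$ \emph{unpredictable} if the following holds for all $t$ outside a set of size $o(T)$.
For every fixed $d$, circuits of depth $d$ and size $T^d$ distinguish $(X_{<t},X_t)$ from $(X_{<t},U)$ with advantage $o(1)$, uniformly in $t$.
Here $U$ is an independent uniform bit.

\begin{lemma}
\label{lem:unpredictable}
On an unpredictable target, for every fixed $d$, all plain models of complexity $d$ and all forgetful models with complexity $d$ and $c\leq d\log T$ have loss at least $\log2-o(1)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:upper} with $a=1$, it suffices to consider a plain model $P_0$.
Let
\[
\phi(x,v)=\min\{-\log P_0(v|x),\ \log4\}.
\]
Since $q(1-q)\leq1/4$, we have $\phi(x,0)+\phi(x,1)\geq\log4$, so $\E\phi(X_{<t},U)\geq\log2$.
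For each $\theta\in[0,\log4]$, the event $\phi>\theta$ is decided in constant depth and polynomial size.
Integrating over $\theta$ gives $\E\phi(X_{<t},X_t)\geq\log2-o(1)$ for all but $o(T)$ positions.
The other positions contribute nonnegative losses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}, cases 1 and 2]
Let $n=2^\nu$ be the largest power of two that is at most $T^{1/4}$, and identify $\{0,1\}^\nu$ with the field $\mathbb F_n$.
In case 2 let $k=\lfloor\sqrt\nu\rfloor$.
In case 1 let $k=\min\{\lfloor\sqrt\nu\rfloor,\lfloor c/\nu\rfloor\}$.
In both cases $k\to\infty$.
Fix distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_n$.

\emph{The source.}
Draw independent uniform permutations $\pi_{i,u}$ of $\mathbb F_n$, for $1\leq i\leq k$ and $u\in\mathbb F_n$.
The text begins with their tables, which take $kn^2\nu=o(T)$ bits.
For each polynomial $f$ over $\mathbb F_n$ of degree at most $4$, define the $\nu$-bit \emph{word}
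\[
w_f=\pi_{k,f(\alpha_k)}\circ\dots\circ\pi_{1,f(\alpha_1)}(0).
\]
The text continues with these words in a fixed order, and is cut at length $T$.
There are $n^5\geq T$ words, so they suffice.

\emph{The models.}
Both models emit uniform bits in place of the tables.
In case 1, the model writes one thought before each word.
It lists the $k$ successive images of $0$, which takes $k\nu\leq c$ bits, and the word is copied from the last image.

In case 2, a thought has $2\nu\leq\log T$ bits and holds the current word together with a pointer.
The model writes one thought before each of the first $k\leq\nu$ bits of a word.
The first of these takes the current word from the pointer of the previous thought, and sets the pointer to the first image of $0$ for the next word.
Each of the others copies the current word and advances the pointer by one permutation.
After $k$ thoughts, the pointer is the next word.
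Text bits are copied from the latest thought.
The very first word is an exception: it is emitted uniformly, and its field in the thoughts is filled with zeros.

In both models, each token is a fixed token, a uniform bit, a copied bit, or a table bit addressed by $\nu$ bits of a thought.
Its role is determined by the length of the context and the positions of at most four delimiters.
On contexts that never occur, the model closes the open thought if there is one, and otherwise emits a uniform bit.
So the complexity is an absolute constant, and the loss is at most $(kn^2\nu+\nu)\log2/T=o(1)$.

\emph{Unpredictability.}
Suppose that for infinitely many $T$, a circuit of fixed depth and polynomial size distinguishes $(X_{<t},X_t)$ from $(X_{<t},U)$ with constant advantage $\epsilon$, where $X_t$ is the $j$-th bit of some word $w_f$.
Write $\pi_i=\pi_{i,f(\alpha_i)}$, $\vec\pi=(\pi_1,\dots,\pi_k)$ and $\pi=\pi_k\cdots\pi_1$.
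By averaging, fix all other tables so that the advantage is preserved.
Two distinct polynomials agree on at most four of the $\alpha_i$.
So every other word is a composition of fixed maps and at most four of the $\pi_i$, and is computable from $\vec\pi$ in constant depth and polynomial size.

We thus have a circuit that, given $\vec\pi$, distinguishes the first $j$ bits of $\pi(0)$ from its first $j-1$ bits followed by $U$.
It distinguishes one of these two from $j$ uniform bits with advantage at least $\epsilon/2$.
Fixing $U$ if necessary, we obtain a circuit $A$ that distinguishes $(\vec\pi,\pi(0))$ from $(\vec\pi,w)$, with $w$ uniform, with advantage at least $\epsilon/2$.
The advantage does not decrease if $w$ is instead uniform among the values other than $\pi(0)$.

Let $\rho_1,\dots,\rho_k$ be arbitrary permutations of $\mathbb F_n$, with $\rho=\rho_k\cdots\rho_1$.
Draw $\tau_0$ uniformly among the permutations that fix $0$, and $\tau_1,\dots,\tau_k$ uniformly, all independently.
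Set $\pi_i=\tau_i\rho_i\tau_{i-1}^{-1}$ and $w=\tau_k(0)$.
Then $\vec\pi$ is uniform and independent of $\tau_0$, and $w=\pi\tau_0\rho^{-1}(0)$.
If $\rho(0)=0$, then $w=\pi(0)$.
Otherwise, given $\vec\pi$, the value $w$ is uniform among those other than $\pi(0)$.

So the acceptance probability of $A(\vec\pi,w)$ is one of two fixed numbers, at least $\epsilon/2$ apart, according to whether $\rho(0)=0$.
Take polynomially many independent repetitions, apply Fact \ref{fact:approx}, and fix the randomness by a union bound over all inputs.
The result decides whether $\rho(0)=0$ in constant depth and size $n^{O(1)}$, contradicting Fact \ref{fact:bip}.
Hence the source is unpredictable, and Lemma \ref{lem:unpredictable} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}, case 3]
Let $m=\lfloor T^{1/3}\rfloor$.
The text begins with a seed of $m^2$ uniform bits, divided into $m$ blocks of length $m$ with parities $p_1,\dots,p_m$.
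Each later bit is the sum modulo $2$ of $20$ of the $p_i$, given by a fixed list of indices.

We choose the lists so that no nonempty set of at most $\sqrt m$ later bits sums to the zero linear form in $p_1,\dots,p_m$.
Draw all indices independently and uniformly.
For a given set of $r\leq\sqrt m$ later bits, the sum is zero only if the $20r$ indices can be matched into equal pairs.
This has probability at most
\[
(20r-1)!!\,m^{-10r}\leq(20/\sqrt m)^{10r}.
\]
Since $\sum_{r\geq1}(20^{10}\,T\,m^{-5})^r<1$ for large $T$, suitable lists exist.

Consider a nonempty set of at most $\sqrt m$ text bits.
If it contains later bits, then their sum involves at least one whole block of the seed, which fewer than $m$ seed bits cannot cancel.
So in every case the set sums to a nonzero linear form in the seed.
Hence the text is $\lfloor\sqrt m\rfloor$-wise independent and uniform, and so is $(X_{<t},U)$.
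By Fact \ref{fact:braverman} the source is unpredictable, and Lemma \ref{lem:unpredictable} applies.

The persistent model emits the seed uniformly.
After each seed bit it writes a one-bit thought, equal to the parity of the current block so far.
This is the seed bit itself at the start of a block, and otherwise its sum with the previous thought.
Each later bit is then the sum of $20$ thoughts at fixed positions.
Every latent token depends on at most $20$ earlier ones, so the complexity is an absolute constant, and the loss is $m^2\log2/T=o(1)$.
\end{proof}

\end{document}
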